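# Sharing Keys and Values across Attention Heads: A Sharp Identifiability Threshold for Prefix-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Using one vector as both the key and the value of a prefix token is known to make over-specified prompts estimable at polynomial rates. That result concerns one attention head and needs a full-rank score matrix. In a layer with $m\ge2$ heads of dimension $r=d/m$, sharing generically constrains nothing inside any one head, so its benefit must come from the interaction between heads. We determine when it does. A shared prompt of length $L$ is identifiable among prompts of all lengths, for almost all weights and prompts, if and only if
$$m\le 3\qquad\text{or}\qquad (m-1)(L-1)\le 2r .$$
For fixed weights with invertible cross-head blocks, a semidefinite feasibility problem decides between two outcomes: either almost every prompt of every length is identifiable, or long random prompts almost surely are not. The first outcome is generic up to three heads and the second from five heads on. With four heads, both occur on open sets. Whenever the prompt is identifiable in the fitted class, least squares attains the rate $n^{-1/2}$ in Voronoi loss. Generically, this covers every fitted length up to $d$, for any number of heads.

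## 1 Introduction

Prompt-tuning (Lester et al., 2021) and prefix-tuning (Li & Liang, 2021) adapt a frozen Transformer by learning a few extra tokens. An attention head can be read as a mixture of experts in which these tokens supply new experts (Le et al., 2024). Learning a prompt then becomes the problem of estimating a mixing measure.

Le et al. (2025) used this view to explain why prefix keys and values should share their parameters. If the two are free, a spare token can split a value in two without changing the output. If they are shared, moving a value also moves a key, which the output detects. They obtain the rate $\sqrt{\log(n)/n}$ in a Voronoi loss for every fitted length.

Their analysis keeps a single head, on the ground that all heads have the same form. The number of heads, however, also fixes the rank of each head. With two or more heads, a shared token can change its value in one head while keeping its key in that head fixed. This raises our question: *does sharing still identify the prompt when the layer has several heads?*

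**Contribution.** **(i)** We show that the only obstruction to fast estimation is a *twin*, a prompt that recombines the true keys across heads and computes the same function. Without twins, the Voronoi loss of least squares is $\mathcal O_P(n^{-1/2})$. **(ii)** We find all triples $(m,r,L)$ for which twins are generically absent. We also show that a twin generically needs more than $d$ new tokens. **(iii)** For fixed weights, we prove that identifiability at all lengths is equivalent to a quadratic identity between the key and value projections. **(iv)** We show that this identity generically exists for $m\le3$ and generically fails for $m\ge5$.

**Organization.** Section 2 sets up the model and Section 3 introduces twins. Section 4 states the results, Section 5 evaluates them for standard architectures, and Section 6 discusses their limits. The appendices contain the proofs and the related work.

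**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean or operator norm. Head indices are read modulo $m$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends on neither the sample size nor the fitted measure. "Almost every" and "generic" refer to Lebesgue measure.

## 2 Background

Consider a layer with $m\ge2$ heads of dimension $r$ and width $d=mr$. Head $h$ has frozen projections $Q_h,K_h,V_h\in\mathbb R^{r\times d}$, with the factor $r^{-1/2}$ absorbed into $Q_h$. Stacking over heads gives $K,V\in\mathbb R^{d\times d}$.

A shared prompt is a list $P=(p_1,\dots,p_L)$ of tokens in $\mathbb R^d$, each used as both prefix key and prefix value. As in Le et al. (2025), token $i$ has a score bias $b_i$. We put $w_i=e^{b_i}$ and represent the prompt by the mixing measure $G_*=\sum_i w_i\delta_{p_i}$.

For an input $X=(x_1,\dots,x_N)$ and a mixing measure $G$, the output of head $h$ at the first position is
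$$
f_{G,h}(X)=\frac{\sum_{j=1}^N e^{q^\top K_hx_j}V_hx_j+\int e^{q^\top K_hp}\,V_hp\;dG(p)}{\sum_{j=1}^N e^{q^\top K_hx_j}+\int e^{q^\top K_hp}\,dG(p)},\qquad q=Q_hx_1. \tag{1}
$$
We set $f_G=(f_{G,1},\dots,f_{G,m})\in\mathbb R^d$. An invertible output projection would change none of the results, so we omit it.

**Assumptions.** The following conditions hold throughout.

*(A.1) The matrix $K$ is invertible, every $Q_h$ has rank $r$, and every $V_h$ is nonzero.*

*(A.2) We have $N\ge2$. The law $\mu$ of $X$ has bounded support and dominates a positive multiple of Lebesgue measure on some ball.*

*(A.3) The true prompt is* separated*: for each $h$, the keys $k_{h,i}:=K_hp_i$, $i\in[L]$, are distinct.*

Condition (A.3) is the distinct-key condition of Le et al. (2025), imposed in each head.

## 3 Motivation: Sharing across Heads

**One head is not enough.** Take $a\ne0$ in $\ker K_h$. Replacing $w\delta_p$ by $\frac w2(\delta_{p+a}+\delta_{p-a})$ leaves $f_{G,h}$ unchanged. This is the splitting that sharing was meant to prevent. Theorem 4.2 of Le et al. (2025) must therefore be read with an invertible score matrix, whereas $Q_h^\top K_h$ has rank $d/m$.

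What sharing does provide is that the values of one head are determined by the keys of all heads. Write $A=VK^{-1}$ in $r\times r$ blocks. Then
$$V_hp=\sum_{g=1}^m A_{hg}K_gp .$$
The output reveals the list of keys in each head. It remains to decide which keys belong to the same token, and only the *cross-head blocks* $A_{hg}$, $g\ne h$, carry information about this.

**Twins.** A *twin* of $G_*$ is a finitely supported nonnegative measure $G\neq G_*$ with $f_G=f_{G_*}$ $\mu$-almost everywhere.

For $t\in[L]^m$, let $p_t$ be the token with $K_hp_t=k_{h,t_h}$ for every $h$. We call these tokens the *grid* of $P$. The *diagonal* tuples $(i,\dots,i)$ give the true tokens. For $\sigma:[L]^m\to\mathbb R$, define
$$
\Theta_P\,\sigma=\Big(\sum_{t:\,t_h=i}\sigma(t),\ \ \sum_{t:\,t_h=i}\sigma(t)\,V_hp_t\Big)_{h\in[m],\,i\in[L]}. \tag{2}
$$
An *exchange* for $P$ is an element of $\ker\Theta_P$ whose off-diagonal entries are nonnegative and not all zero.

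**Lemma 3.1.** *The twins of $G_*$ are exactly the nonnegative measures of the form $G_*+\sum_t\sigma(t)\delta_{p_t}$ with $\sigma$ an exchange. A twin exists if and only if an exchange exists, and in that case some twin has at most $L(d+m)$ atoms.*

The proof is in Appendix A.1. The existence of a twin thus depends only on $(K,V,P)$, and we will simply say that $P$ has a twin.

**Example.** Let $m=4$, $r=1$, $K=I$ and $V_hp=p^{(h)}+p^{(h+1)}-p^{(h+2)}$. Let $G_*$ put mass $4$ on each of $\pm(1,1,1,1)$. Let $G$ put mass $1$ on each of the eight sign vectors with an odd number of minus signs. Under both measures, every head sees the keys $\pm1$, each with mass $4$ and with average value equal to the key. Hence $f_G=f_{G_*}$, although the two prompts have no token in common.

## 4 Theoretical Analysis of Shared Prompts in Multi-head Attention

**Setting.** We observe $n$ independent pairs
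$$Y_i=f_{G_*}(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad\varepsilon_i\sim\mathcal N(0,\nu^2I_d),$$
with $\varepsilon_i$ independent of $X_i$. Fix $R>0$ and let $\Omega=\{p:\max_h\|K_hp\|\le R\}$. Let $\mathcal G_{L'}$ be the set of nonnegative measures on $\Omega$ with at most $L'$ atoms and total mass at most $R$. Let $\mathcal G_\infty$ be the union of these sets. We assume $G_*\in\mathcal G_{L'}$ and consider
$$\widehat G_n\in\operatorname*{arg\,min}_{G\in\mathcal G_{L'}}\ \sum_{i=1}^n\|Y_i-f_G(X_i)\|^2 .$$

### 4.1 Convergence Rates with and without Twins

**Voronoi loss.** Let $\mathcal V_j$ be the set of points nearest to $p_j$ among the true tokens, with ties broken arbitrarily. Following Manole & Ho (2022), we use
$$
\mathcal D(G,G_*)=\sum_{j=1}^L\Big\{|G(\mathcal V_j)-w_j|+\Big\|\int_{\mathcal V_j}(p-p_j)\,dG\Big\|+\int_{\mathcal V_j}\|p-p_j\|^2\,dG\Big\}.
$$
This loss dominates the loss $\mathcal D_2$ of Le et al. (2025).

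**Theorem 4.1.**

*(i) If $G_*$ has no twin in $\mathcal G_{L'}$, then $\mathcal D(G,G_*)\lesssim\|f_G-f_{G_*}\|_{L^2(\mu)}$ on $\mathcal G_{L'}$, and*
$$\mathcal D(\widehat G_n,G_*)=\mathcal O_P(n^{-1/2}).$$

*(ii) If $G_*$ has a twin $G$, no estimator is consistent at both $G_*$ and $G$. If every prompt near $P$ has a twin, then there is $c>0$ such that, for every $n$ and every sample, least squares over $\mathcal G_\infty$ has a minimizer $G'$ with $\mathcal D(G',G_*)\ge c$.*

The proof is in Appendix A.2. Part (i) also holds for least squares over any subclass containing $G_*$, such as one with bounded biases. In that subclass, a token fitted by one atom is estimated at rate $n^{-1/2}$, and a token fitted by several at rate $n^{-1/4}$. These are the single-head rates, without the logarithmic factor. It remains to decide when twins exist.

### 4.2 The Threshold in the Prompt Length

**Theorem 4.2.** *Fix $m\ge2$, $r\ge1$ and $L\ge1$.*

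*(i) If $m\le3$ or $(m-1)(L-1)\le2r$, then for almost every $(K,V,P)$ there is no twin.*

*(ii) If $m\ge4$ and $(m-1)(L-1)>2r$, then there is a nonempty open set of $(K,V,P)$ on which twins exist.*

*(iii) In all cases, for almost every $(K,V,P)$, every twin has more than $d$ atoms outside $\{p_1,\dots,p_L\}$.*

The proof is in Appendix A.3. Part (iii) measures what sharing gains in a multi-head layer. With free keys and values, one spare token destroys identifiability. With sharing, more than $d$ new tokens are generically required. The order $d$ cannot be improved in general: for $L=2$ and $m>2r+1$, part (ii) and Lemma 3.1 give twins with at most $2(d+m)\le 4d$ atoms on an open set.

### 4.3 Fixed Pre-trained Weights

The open set in Theorem 4.2(ii) involves a choice of weights. We now take the weights as given.

**Definition.** The pair $(K,V)$ is *conservative* if there are $r\times r$ matrices $\Lambda_h\succeq0$, not all zero, and $r\times r$ matrices $B_h,C_h$, such that
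$$
\sum_{h=1}^m\Big[(V_hp)^\top\Lambda_hV_hp+2(K_hp)^\top B_hV_hp+(K_hp)^\top C_hK_hp\Big]=0\qquad\text{for all }p\in\mathbb R^d. \tag{3}
$$

With the normalization $\sum_h\operatorname{tr}\Lambda_h=1$, this is a semidefinite feasibility problem that does not involve the prompt.

To see its role, note that a twin preserves the average value attached to each key, so it can only increase the second moment of the values. Identity (3) expresses a combination of these second moments through quantities that a twin preserves. The next theorem shows that this is the only way to exclude twins at all lengths.

**Theorem 4.3.** *Suppose that every cross-head block is invertible.*

*(i) If $(K,V)$ is conservative, then for every $L$ the prompts with a twin lie in finitely many proper linear subspaces of $(\mathbb R^d)^L$.*

*(ii) If $(K,V)$ is not conservative, then for every large $L$ the prompts with a twin contain a nonempty open set. Moreover, let $p_1,p_2,\dots$ be i.i.d. from any absolutely continuous law whose support has an interior point. Then almost surely $(p_1,\dots,p_L)$ has a twin for all large $L$.*

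**Theorem 4.4.** *Fix $r\ge1$.*

*(i) If $m\le3$, almost every $(K,V)$ is conservative.*

*(ii) If $m=4$, the conservative pairs and the non-conservative pairs both have nonempty interior.*

*(iii) If $m\ge5$, almost no $(K,V)$ is conservative.*

The proofs are in Appendices A.4 and A.5. Thus, in almost every layer with at least five heads, sharing fails to identify a sufficiently long random prompt.

**Example.** If $K^\top K=V^\top V$, then (3) holds with $\Lambda_h=I$, $B_h=0$ and $C_h=-I$. Orthogonal key and value projections are therefore conservative for any number of heads.

For random prompts, the length at which twins appear can be much larger than the threshold of Theorem 4.2.

**Proposition 4.5.** *Suppose that all singular values of $A_{12},\dots,A_{1m}$ lie in an interval $[a,\kappa a]$ with $a>0$. If $Kp_1,\dots,Kp_L$ are i.i.d. $\mathcal N(0,I_d)$, then, for a universal constant $c>0$,*
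$$\mathbb P(P\text{ has a twin})\le2mL^2\exp\big(-c\,r/(\kappa^2m)\big).$$

The proof is in Appendix A.6.

## 5 Consequences for Standard Architectures

We report no experiments. The table evaluates Theorem 4.2 at the layer dimensions of the backbones used by Le et al. (2025).

| Backbone | $m$ | $r$ | Largest $L$ that is generically identifiable for every $L'$ | Fitted lengths at which every $L\le L'$ is generically identifiable |
|---|---|---|---|---|
| ViT-B/16 | 12 | 64 | 12 | at least all $L'\le768$ |
| GPT-2 medium, BART large | 16 | 64 | 9 | at least all $L'\le1024$ |

A guarantee that holds for almost all parameters and every fitted length is available only for about ten true tokens. When the fitted length is at most the width, the fast rates of Theorem 4.1 generically hold for every true length.

## 6 Discussion and Conclusion

In a multi-head layer, sharing identifies a prompt by using the values of each head to match up the keys of the others. We found exactly when this matching is generically unique, both as a function of $(m,r,L)$ and, over all lengths, for fixed weights with invertible cross-head blocks.

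The results have four limits.

- They concern one layer with score biases and no layer normalization, as in the model we build on.
- Twins obstruct the recovery of a prompt, but do not harm prediction.
- The table describes generic parameters and makes no claim about a particular checkpoint.
- We do not determine the length at which random prompts first acquire twins. Proposition 4.5 gives only a lower bound.

---

# Supplement

Appendix A proves the results of the main text. It uses two auxiliary lemmas, which are proved in Appendix B. Appendix C discusses related work.

## A Proofs

A *test polynomial* is a function
$$\Xi(p)=\sum_{h=1}^m\big[\phi_h(K_hp)+\psi_h(K_hp)^\top V_hp\big],$$
where $\phi_h:\mathbb R^r\to\mathbb R$ and $\psi_h:\mathbb R^r\to\mathbb R^r$ are polynomial maps. Define also
$$\alpha_h(q)=\int e^{q^\top K_hp}\,d(G-G_*),\qquad \beta_h(q)=\int e^{q^\top K_hp}\,V_hp\;d(G-G_*).$$

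**Lemma A.1.** *Let $G\in\mathcal G_{L'}$ and $\eta=\|f_G-f_{G_*}\|_{L^2(\mu)}$. For each fixed $s$, the $C^s$ norms of $\alpha_h$, $\beta_h$ and $f_G-f_{G_*}$ on any fixed ball are $\lesssim\eta$. For each fixed test polynomial, $|\int\Xi\,d(G-G_*)|\lesssim\eta$.*

### A.1 Proof of Lemma 3.1

Every finitely supported $G$ lies in $\mathcal G_{L'}$ for large $L'$ and $R$. By Lemma A.1 and (1), $f_G=f_{G_*}$ holds if and only if all $\alpha_h$ and $\beta_h$ vanish.

Exponentials with distinct frequencies are linearly independent. So $\alpha_h=0$ says that $G$ and $G_*$ have the same image under $K_h$. Since $G\ge0$, this forces $G$ to be supported on the grid. Writing $G-G_*=\sum_t\sigma(t)\delta_{p_t}$, the conditions $\alpha_h=0$ and $\beta_h=0$ become $\Theta_P\sigma=0$.

The off-diagonal entries of $\sigma$ are nonnegative. If they all vanish, the first equations in (2) give $\sigma=0$. This proves the description of twins. Conversely, a small positive multiple of any exchange keeps the diagonal weights positive and gives a twin.

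The measure $G_*$ and its twins form a polytope, cut out of the nonnegative orthant by $mL(1+r)=L(d+m)$ equations. If it is not a single point, it has a vertex other than $G_*$. Such a vertex has at most $L(d+m)$ nonzero entries. ∎

**Reductions.** The definition of an exchange makes sense for any list $P$, separated or not. We record three facts that follow directly from (2) and (3).

- **(R1)** An exchange for $P$, extended by zero, is an exchange for any list containing $P$.
- **(R2)** Replacing each $p_i$ by $a+\lambda p_i$, with $\lambda\ne0$, does not change $\ker\Theta_P$.
- **(R3)** Exchanges and conservativeness are unaffected by the change of coordinates $p\mapsto Kp$, and by replacing $V_h$ with $U_h:=\sum_{g\ne h}A_{hg}K_g$.

In Appendices A.3–A.6 we use (R3) to take $K=I$ and to write $U_h$ in place of $V_h$. The map $(K,V,P)\mapsto(K,A,KP)$ is a diffeomorphism, so it preserves null sets and open sets.

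### A.2 Proof of Theorem 4.1

We first prove $\mathcal D(G,G_*)\lesssim\eta$, where $\eta=\|f_G-f_{G_*}\|_{L^2(\mu)}$.

**Global part.** The set $\mathcal G_{L'}$ is weakly compact. The function $G\mapsto\eta$ is continuous on it and vanishes only at $G_*$. Since $\mathcal D$ is bounded, it suffices to treat $G$ in a weak neighbourhood of $G_*$.

**Local part.** Assign each atom of $G$ to a nearest grid point. For $G$ close to $G_*$, every diagonal point receives an atom. Hence the set $T$ of off-diagonal tuples that receive an atom has $|T|\le L'-L$. There are finitely many such sets, so we fix one.

**Step 1 – A certificate.** No exchange has its off-diagonal support in $T$, since it would give a twin in $\mathcal G_{L'}$.

Let $\mathcal X_0$ be the set of vectors in the row space of $\Theta_P$ that vanish on the diagonal. Its orthogonal complement is the sum of $\ker\Theta_P$ and the vectors supported on the diagonal. So no nonzero nonnegative vector supported on $T$ is orthogonal to $\mathcal X_0$. By the separation theorem, some element of $\mathcal X_0$ is strictly positive on $T$. If $T$ is empty, we take the zero vector.

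By (A.3) and polynomial interpolation, this element is the restriction to the grid of a test polynomial $\Xi$. Hermite interpolation lets us prescribe $\nabla\phi_h$ at the keys without changing its values there. Since $K$ is invertible, we can arrange
$$\Xi(p_i)=0,\quad\nabla\Xi(p_i)=0\quad(i\in[L]),\qquad\Xi(p_t)>0\quad(t\in T).$$

**Step 2 – Second moments.** The test polynomial
$$\Xi_0(p)=\sum_h\prod_i\|K_hp-k_{h,i}\|^2$$
vanishes exactly on the grid and has a positive definite Hessian at each grid point. Let $\Omega_T$ be the compact set of points of $\Omega$ that have a nearest grid point which is diagonal or indexed by $T$. For a large constant $C$ and some $c>0$,
$$\Xi(p)+C\,\Xi_0(p)\ge c\min_i\|p-p_i\|^2\qquad(p\in\Omega_T).$$
Indeed, near $p_i$ we have $\Xi=\mathcal O(\|p-p_i\|^2)$. Near $p_t$ with $t\in T$, the function $\Xi$ is bounded away from zero. On the rest of $\Omega_T$, the function $\Xi_0$ is bounded away from zero.

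The measure $G$ is supported on $\Omega_T$, and the left side integrates to zero under $G_*$. Lemma A.1 therefore gives
$$\sum_j\int_{\mathcal V_j}\|p-p_j\|^2\,dG\lesssim\eta. \tag{4}$$

**Step 3 – Masses and first moments.** For any test polynomial $\Xi'$, Taylor's theorem, (4) and Lemma A.1 give
$$\Big|\sum_j\Big[\Xi'(p_j)\big(G(\mathcal V_j)-w_j\big)+\nabla\Xi'(p_j)^\top\!\int_{\mathcal V_j}(p-p_j)\,dG\Big]\Big|\lesssim\eta .$$
By Hermite interpolation, the values and gradients of $\Xi'$ at $p_1,\dots,p_L$ can be chosen freely. This bounds each remaining term of $\mathcal D$.

**Step 4 – Least squares.** Let $\mathcal H$ be the set of functions $(f_G-f_{G_*})/\eta$ with $G\in\mathcal G_{L'}$ and $\eta>0$. By Lemma A.1, it is bounded in the Sobolev space $H^s$ of a ball containing the support of $\mu$. Take $s>Nd/2$.

Point evaluations are uniformly bounded functionals on this Hilbert space. Computing the second moment of the norm of the functional $u\mapsto n^{-1}\sum_i\varepsilon_i^\top u(X_i)$ gives
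$$\sup_{u\in\mathcal H}\Big|\frac1n\sum_i\varepsilon_i^\top u(X_i)\Big|=\mathcal O_P(n^{-1/2}).$$
The set $\mathcal H$ is also precompact in the uniform norm. Hence $n^{-1}\sum_i\|u(X_i)\|^2\to1$ in probability, uniformly over $\mathcal H$.

Comparing the criterion at $\widehat G_n$ and at $G_*$ now gives $\widehat\eta^{\,2}(1-o_P(1))\le\widehat\eta\,\mathcal O_P(n^{-1/2})$, where $\widehat\eta$ is the value of $\eta$ at $\widehat G_n$. This proves (i).

**Proof of (ii).** A twin generates the same law of the data as $G_*$, which proves the first claim.

For the second claim, the criterion depends continuously on finitely many integrals of continuous functions on $\Omega$. By compactness and Carathéodory's theorem, it has a minimizer $G$ in $\mathcal G_\infty$.

Choose small disjoint neighbourhoods $O_i$ of $p_i$ and $\delta>0$ with two properties. Every $P'\in\prod_iO_i$ has an exchange $\sigma_{P'}$, and the off-diagonal grid points of $P'$ are at distance at least $\delta$ from all $p_j$. Normalize $\sigma_{P'}$ to have off-diagonal mass one. Its diagonal entries are then at least $-1$.

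Put $w=\frac12\min_iw_i$. If $G(O_i)<w$ for some $i$, then $\mathcal D(G,G_*)$ is bounded below by a constant, and we take $G'=G$. Otherwise, draw the $p'_i$ independently from the normalized restrictions of $G$ to $O_i$, and set
$$G'=G+w\,\mathbb E\sum_t\sigma_{P'}(t)\,\delta_{p'_t}.$$
This measure is nonnegative, finitely supported in $\Omega$, and has the same mass as $G$. By (2), $f_{G'}=f_G$, so $G'$ is also a minimizer. Finally, $\mathcal D(G',G_*)\ge w\delta^2$. ∎

### A.3 Proof of Theorem 4.2

The case $L=1$ is trivial, so let $\ell=L-1\ge1$. The sets below are semialgebraic. We use two standard facts (Bochnak et al., 1998). If all nonempty fibres of a semialgebraic map have dimension at least $k$, or all at most $k$, then the domain has dimension at least, or at most, $k$ plus that of the image. A semialgebraic set of less than full dimension is null.

For $m\le3$, part (i) follows from Theorems 4.3(i) and 4.4(i) and Fubini's theorem. Their proofs do not use the present theorem. In Steps 2–4 we assume $m\ge4$.

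**Step 1 – Pairwise marginals.** Suppose that all one-dimensional marginals of $\sigma$ vanish, and let $\Delta_{hg}$ be its marginal on the coordinates $(t_h,t_g)$. These matrices have zero row and column sums, and $\Delta_{gh}=\Delta_{hg}^\top$. The remaining equations in $\Theta_P\sigma=0$ are
$$\sum_{g\ne h}A_{hg}\sum_{j=1}^L\Delta_{hg}(i,j)\,k_{g,j}=0\qquad(h\in[m],\ i\in[L]). \tag{5}$$

We identify $\Delta_{hg}$ with its upper left $\ell\times\ell$ block, which determines it. The families $\Delta$ then form a vector space $\mathcal E$ of dimension $\binom m2\ell^2$. The map $\sigma\mapsto\Delta$ is onto, as one sees from
$$\sigma(t)=L^{2-m}\sum_{h<g}\Delta_{hg}(t_h,t_g).$$
Let $\mathcal C\subset\mathcal E$ be the image of those $\sigma$ that are strictly positive off the diagonal. It is open. It is nonempty, because the uniform law on $[L]^m$ minus the uniform law on the diagonal is such a $\sigma$.

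Let $D_g\in\mathbb R^{\ell\times r}$ have rows $(k_{g,j}-k_{g,L})^\top$, and put $M_{hg}=D_gA_{hg}^\top$. The equation for $i=L$ in (5) follows from the others, so (5) is equivalent to
$$\sum_{g\ne h}\Delta_{hg}M_{hg}=0\qquad(h\in[m]). \tag{6}$$
Thus an exchange gives a nonzero solution of (6), and a solution in $\mathcal C$ gives an exchange.

Let $\mathcal M$ be the space of all families $(M_{hg})_{g\ne h}$ of $\ell\times r$ matrices. If $\ell\le r$, then for almost every $P$ all $D_g$ have rank $\ell$. For such $P$, the linear map $A\mapsto M$ is onto $\mathcal M$.

**Step 2 – Counting dimensions.** Let $\mathcal I\subset\mathcal E\times\mathcal M$ be the solution set of (6), and put
$$e=\tfrac12\big[(m-1)\ell-2r\big].$$
Stratify $\mathcal E$ by the ranks $\ell_h$ of the block rows $[\Delta_{hg}]_{g\ne h}$. If $F_h$ is the column space of block row $h$, then $\Delta_{hg}\in F_h\otimes F_g$. Counting the choices of the $F_h$ and then of the blocks, the stratum has dimension at most
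$$\sum_h\ell_h(\ell-\ell_h)+\sum_{h<g}\ell_h\ell_g .$$

For $\Delta$ in this stratum, (6) imposes exactly $rs$ independent conditions on $M$, where $s=\sum_h\ell_h$. So the part of $\mathcal I$ above the stratum has dimension at most $\dim\mathcal M$ plus
$$
(\ell-r)s+\frac{s^2}2-\frac32\sum_h\ell_h^2\ \le\ s\Big(\ell-r+\frac{m-3}{2m}\,s\Big)\ \le\ s\,e. \tag{7}
$$
The first inequality uses $\sum_h\ell_h^2\ge s^2/m$. The second uses $m\ge3$ and $s\le m\ell$.

**Step 3 – Below the threshold.** Suppose $e\le0$, which implies $\ell\le r$. By (7), the part of $\mathcal I$ with $\Delta\ne0$ has dimension at most $\dim\mathcal M$. Its nonempty fibres over $\mathcal M$ are invariant under scaling, so they have dimension at least one. Its projection to $\mathcal M$ is therefore null. Step 1 and Fubini's theorem give (i).

**Step 4 – Above the threshold.** By (R1), it suffices to take $\ell=\lfloor2r/(m-1)\rfloor+1$. Then $e>0$, and $\ell\le r$ because $m\ge4$.

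For every $M$, the solutions of (6) form a space of dimension at least
$$\binom m2\ell^2-m\ell r=m\ell e .$$
Let $\mathcal E'$ be the hypersurface $\prod_h\det\Delta_{h,h+1}=0$. The part of $\mathcal I$ above $\mathcal E'$ has dimension less than $\dim\mathcal M+m\ell e$. On strata with $s<m\ell$, this follows from (7). On the stratum with $s=m\ell$, it follows from $\dim\mathcal E'<\dim\mathcal E$. Hence almost every $M$ admits a solution $\Delta\notin\mathcal E'$.

For $\Delta\notin\mathcal E'$, equation (6) can be solved as
$$M_{h,h+1}=-\Delta_{h,h+1}^{-1}\sum_{g\ne h,h+1}\Delta_{hg}M_{hg}.$$
This defines a rational map $\Psi$ from $\big(\Delta,(M_{hg})_{g\ne h,h+1}\big)$ to $M$, and we have just shown that its image has full measure.

By Sard's theorem, the differential of $\Psi$ is onto at some point. Its minors are rational functions, so it is onto on a dense set. In particular, it is onto at a point with $\Delta\in\mathcal C$. Consequently, there is a nonempty open set of $M$ for which (6) has a solution in $\mathcal C$.

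The preimage of this set under $(A,P)\mapsto M$ is open, and it is nonempty by Step 1. Intersecting it with the open dense set where (A.1) and (A.3) hold proves (ii).

**Step 5 – Twins are long.** Let $m\ge2$. Fix a separated $P$ and a set $T$ of at most $d$ off-diagonal tuples. Let $\mathcal S$ be the cone of nonzero $\sigma$ that have zero one-dimensional marginals, are nonnegative on $T$, and vanish on the other off-diagonal tuples. The entries on $T$ determine $\sigma$, so $\dim\mathcal S\le d$.

Take $\sigma\in\mathcal S$ and a head $h$. For some $g$, the $L\times L$ matrix $\Delta_{hg}$ has a positive off-diagonal entry. Therefore
$$\sum_{i,j}\Delta_{hg}(i,j)\,k_{g,i}^\top k_{g,j}=-\frac12\sum_{i,j}\Delta_{hg}(i,j)\,\|k_{g,i}-k_{g,j}\|^2<0 .$$
So $\sum_j\Delta_{hg}(i,j)k_{g,j}\ne0$ for some $i$. Equation (5) then imposes at least $r$ independent conditions on block row $h$ of $A$, and at least $d$ conditions in total.

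The pairs $(\sigma,A)$ satisfying (5) thus form a set of dimension at most $d^2$. Its nonempty fibres over $A$ are cones, so its projection to the $d^2$-dimensional space of matrices $A$ is null. A finite union over $T$ and Fubini's theorem give (iii). ∎

### A.4 Proof of Theorem 4.3

**Proof of (i).** Let $G=\sum_t\pi(t)\delta_{p_t}$ be a twin, and integrate (3) against $G-G_*$. By (2), the terms with $B_h$ and $C_h$ contribute zero. Also by (2), we have $\sum_{t:t_h=i}\pi(t)U_h(p_t-p_i)=0$. Expanding the terms with $\Lambda_h$ around $U_hp_{t_h}$ therefore gives
$$0=\sum_h\sum_t\pi(t)\,\big\|\Lambda_h^{1/2}U_h(p_t-p_{t_h})\big\|^2 .$$
Choose $h$ with $\Lambda_h\neq0$ and an off-diagonal $t$ with $\pi(t)>0$. Then
$$\sum_{g\ne h}\Lambda_hA_{hg}(k_{g,t_g}-k_{g,t_h})=0 .$$
For some $g$ we have $t_g\ne t_h$, and the coefficient of $k_{g,t_g}$ is $\Lambda_hA_{hg}\ne0$. This is a nontrivial linear equation in $P$. There are finitely many tuples $t$, which proves (i).

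**Proof of (ii).** We first construct a twin for a Gaussian cloud of tokens. We then make it finite and show that it survives perturbation. The following lemma provides the passage to finitely many tokens.

**Lemma A.2.** *Let $\Gamma=(\Gamma_{gh})\in\mathbb R^{md\times md}$ be positive definite with $\Gamma_{hh}=I_d$. There exist points $z_1,\dots,z_{L_0}$ that affinely span $\mathbb R^d$, and a strictly positive probability $\pi$ on $[L_0]^m$ with equal one-dimensional marginals, such that for $t\sim\pi$,*
$$\mathbb E[z_{t_g}\mid t_h]=\Gamma_{gh}\,z_{t_h}\qquad\text{for all }g\ne h .$$

**Step 1 – Semidefinite alternative.** Let $\mathcal W$ be the space of symmetric $d\times d$ matrices $S$ with $K_hSK_h^\top=0$ and $U_hSK_h^\top=0$ for all $h$. We claim that some $S\in\mathcal W$ has
$$\Sigma_h:=U_hSU_h^\top\succ0\qquad\text{for all }h .$$
Otherwise, the subspace $\{(U_hSU_h^\top)_h:S\in\mathcal W\}$ misses the open cone of positive definite tuples. By separation, it is orthogonal to a nonzero tuple of matrices $\Lambda_h\succeq0$. Then $\sum_hU_h^\top\Lambda_hU_h$ lies in $\mathcal W^\perp$, which is spanned by the constraints defining $\mathcal W$. This is identity (3), contrary to the hypothesis.

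We scale $S$ so that $I+S\succ0$.

**Step 2 – A Gaussian coupling.** Let $\zeta\sim\mathcal N(0,I+S)$. Let $\xi\sim\mathcal N(0,I_d)$ and $\omega_h\sim\mathcal N(0,\Sigma_h)$ be independent. Comparing covariances shows that
$$(K_h\zeta,\ U_h\zeta)\quad\text{and}\quad W_h:=(K_h\xi,\ U_h\xi+\omega_h)$$
have the same law.

Given $\zeta$, draw $\xi_1,\dots,\xi_m$ independently, with $\xi_h$ following the conditional law of $\xi$ given $W_h=(K_h\zeta,U_h\zeta)$. These vectors are jointly Gaussian, each $\xi_h$ is standard, and
$$K_h\xi_h=K_h\zeta,\qquad\mathbb E[U_h\zeta\mid\xi_h]=U_h\xi_h .$$

Their joint covariance $\Gamma$ is positive definite. Indeed, the blocks $K_h\xi_h$ make up the nondegenerate vector $\zeta$. Given $\zeta$, the remaining coordinates are nondegenerate because $\Sigma_h\succ0$.

Since $U_h\zeta=\sum_{g\ne h}A_{hg}K_g\xi_g$, we obtain
$$\sum_{g\ne h}A_{hg}K_g\Gamma_{gh}=U_h. \tag{8}$$

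**Step 3 – A finite exchange.** Apply Lemma A.2 to $\Gamma$. Let $P_0=(z_1,\dots,z_{L_0})$, and let $w$ be the common marginal of $\pi$. Let $\sigma_0$ be $\pi$ minus the measure that puts mass $w_i$ on $(i,\dots,i)$. Its one-dimensional marginals vanish. By (8),
$$\sum_{t:\,t_h=i}\sigma_0(t)\sum_{g\ne h}A_{hg}K_gz_{t_g}=w_i\Big(\sum_{g\ne h}A_{hg}K_g\Gamma_{gh}-U_h\Big)z_i=0 .$$
So $\sigma_0\in\ker\Theta_{P_0}$, and $\sigma_0$ is strictly positive off the diagonal.

**Step 4 – Constant rank.** Consider the open set of lists $P$ of length $L_0$ whose keys affinely span $\mathbb R^r$ in every head. It contains $P_0$. We show that $\operatorname{rank}\Theta_P$ is constant on it.

A linear dependence among the rows of $\Theta_P$ is a family $\phi_h(i)\in\mathbb R$, $\psi_h(i)\in\mathbb R^r$ with
$$\sum_h\Big[\phi_h(t_h)+\psi_h(t_h)^\top\sum_{g\ne h}A_{hg}k_{g,t_g}\Big]=0\qquad\text{for all }t. \tag{9}$$
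Taking a mixed difference in $t_h$ and $t_g$ gives, for all $i$ and $j$,
$$(\psi_h(i)-\psi_h(1))^\top A_{hg}(k_{g,j}-k_{g,1})+(\psi_g(j)-\psi_g(1))^\top A_{gh}(k_{h,i}-k_{h,1})=0 .$$
The vectors $A_{hg}(k_{g,j}-k_{g,1})$ span $\mathbb R^r$. Hence $\psi_h(i)$ is an affine function of $k_{h,i}$. Fixing the other indices in (9), we see that $\phi_h(i)$ is affine in $k_{h,i}$ too. These affine functions are unique, because the keys affinely span.

The left side of (9) is now the restriction to the grid of a polynomial that is affine in each block of variables. It vanishes on a product of affinely spanning sets, so it vanishes identically. The row dependencies therefore correspond bijectively to the families of affine maps $(\phi_h,\psi_h)$ for which this polynomial is zero. That space does not depend on $P$, so the rank is constant.

**Step 5 – Conclusion.** By Step 4, the orthogonal projection onto $\ker\Theta_P$ is continuous near $P_0$. For $P$ close to $P_0$, the projection of $\sigma_0$ remains strictly positive off the diagonal, so it is an exchange. Separated prompts form an open dense set. Together with (R1), this proves the first claim.

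For the second claim, (R2) lets us shrink and translate a bounded open set of prompts with twins until all their tokens lie in a ball inside the support of the law. Each block of $L_0$ consecutive tokens then falls in this set with a fixed positive probability. Disjoint blocks are independent, so almost surely one of them does. The sequence is almost surely separated, and (R1) completes the proof. ∎

### A.5 Proof of Theorem 4.4

For symmetric matrices $\Lambda=(\Lambda_h)$ and arbitrary matrices $B=(B_h)$, let $\mathcal R_A(\Lambda,B)$ be the family of blocks above the diagonal of the symmetric matrix
$$\sum_h\big(U_h^\top\Lambda_hU_h+K_h^\top B_hU_h+U_h^\top B_h^\top K_h\big).$$
The diagonal blocks can always be cancelled by the $C_h$. So the weights are conservative exactly when $\ker\mathcal R_A$ contains an element with all $\Lambda_h\succeq0$ and $\Lambda\ne0$.

The entries of $\mathcal R_A$ are polynomials in $A$. Hence injectivity of $\mathcal R_A$, or of a restriction of it, at one $A$ implies injectivity at almost every $A$.

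**Two heads.** Here $\mathcal R_A(\Lambda,0)=0$ for every $\Lambda$.

**Three heads.** The map $B\mapsto\mathcal R_A(0,B)$ acts between spaces of dimension $3r^2$. For $U_h=K_{h+1}$, block $(h,h+1)$ equals $B_h$, so the map is bijective. For almost every $A$, we can therefore take $\Lambda_h=I$ and solve for $B$.

For $m\ge4$, consider $U_h=K_{h+1}+E_hK_{h+2}$ with $r\times r$ matrices $E_h$. The blocks $(h,h+1)$ and $(h,h+2)$ are, respectively,
$$B_h+\Lambda_{h-1}E_{h-1}\qquad\text{and}\qquad B_hE_h+\mathbf 1_{\{m=4\}}\,E_{h+2}^\top B_{h+2}^\top. \tag{10}$$

**Five or more heads.** Take all $E_h=I$. If the blocks in (10) vanish, then $B=0$ and $\Lambda=0$. So $\mathcal R_A$ is injective for almost every $A$.

**Four heads.** Take $E_1=E_2=E_3=I$ and $E_4=E$ diagonal. By (10), the kernel is described by
$$B_h=-\Lambda_{h-1}E_{h-1},\qquad\Lambda_1=-E\Lambda_3,\qquad\Lambda_2=-\Lambda_4E .$$

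For $E=I$, the kernel misses the compact set of unit vectors $(\Lambda,B)$ with all $\Lambda_h\succeq0$. This persists for nearby $A$, which gives an open set of non-conservative weights.

For $E=-\operatorname{diag}(1,\dots,r)$, symmetry of $\Lambda_1$ and $\Lambda_2$ forces $\Lambda_3$ and $\Lambda_4$ to be diagonal. The kernel therefore has dimension $2r$. The domain of $\mathcal R_A$ has dimension $6r^2+2r$ and its target has dimension $6r^2$. So $\mathcal R_A$ is onto, and its kernel varies continuously near this $A$. The kernel element with $\Lambda_3=\Lambda_4=I$ has all $\Lambda_h\succ0$. Hence all nearby weights are conservative. ∎

### A.6 Proof of Proposition 4.5

Let $\Pi$ be the orthogonal projection onto the row space of $U_1$, and let $J_g=K_g^\top K_g$. Suppose that
$$p_i^\top\Pi J_g(p_i-p_j)>0\qquad\text{for all }g\ge2\text{ and }i\ne j. \tag{11}$$
By (2), an exchange satisfies $\sum_{t:t_1=i}\sigma(t)\,\Pi(p_i-p_t)=0$. Taking the inner product with $p_i$ and summing over $i$ gives
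$$\sum_t\sigma(t)\sum_{g\ge2}p_{t_1}^\top\Pi J_g(p_{t_1}-p_{t_g})=0 .$$
The inner sum is zero on the diagonal and, by (11), positive off it. So (11) excludes exchanges.

The left side of (11) is a quadratic form in a standard Gaussian vector. Its matrix $H$ has trace
$$\tau_g=\operatorname{tr}(\Pi J_g)=\operatorname{tr}\big(A_{1g}^\top(U_1U_1^\top)^{-1}A_{1g}\big)\ge\frac r{\kappa^2(m-1)},$$
and it satisfies $\|H\|_F^2=2\tau_g$ and $\|H\|\le\sqrt2$.

By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), the form deviates from its mean by at least $u$ with probability at most $2\exp(-c\min\{u^2/\|H\|_F^2,\ u/\|H\|\})$. Taking $u=\tau_g$ and a union bound over $g,i,j$ proves the claim. ∎

## B Additional Proofs

### B.1 Proof of Lemma A.1

**Step 1 – Separating numerator and denominator.** Let $Z_{G,h}(X)$ be the denominator in (1). Then
$$f_{G,h}-f_{G_*,h}=\frac{\beta_h(Q_hx_1)-\alpha_h(Q_hx_1)\,f_{G_*,h}}{Z_{G,h}}. \tag{12}$$
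On bounded sets, $Z_{G,h}$ is bounded above and away from zero, and each of its derivatives is bounded. These bounds are uniform in $G$.

For fixed $x_1$, the analytic function $f_{G_*,h}$ is not constant in $x_2$. If it were equal to $c$, then $(V_hx_2-c)e^{q^\top K_hx_2}$ would be a constant $b$. We would have $V_hx_2=c+be^{-q^\top K_hx_2}$. Differentiating twice shows that the right side is constant, so $V_h=0$, contrary to (A.1).

By (A.2), $\mu$ dominates a multiple of Lebesgue measure on a product $\mathcal B_1\times\mathcal B'$ of closed balls, where $x_1\in\mathcal B_1$ and $x'=(x_2,\dots,x_N)\in\mathcal B'$. The quadratic form
$$(\alpha,\beta)\mapsto\int_{\mathcal B'}\|\beta-\alpha f_{G_*,h}(x_1,x')\|^2\,dx'$$
is positive definite for every $x_1\in\mathcal B_1$, and uniformly so by compactness. We integrate over $x_1$ and use (12) and the surjectivity of $Q_h$. This shows that the $L^2$ norms of $\alpha_h$ and $\beta_h$ on some fixed ball $\mathcal B_0\subset\mathbb R^r$ are $\lesssim\eta$.

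**Step 2 – Equivalence of norms.** Every coordinate of $\alpha_h$ and $\beta_h$ is a sum $\sum_{j=1}^Jc_je^{q^\top\theta_j}$ with $J=L+L'$ and $\|\theta_j\|\le R$.

For $a\in[r]$, let $y_{a,0},\dots,y_{a,J-1}$ solve the differential equation $\prod_j(\partial-\theta_j^{(a)})y=0$, with the standard basis vectors as initial data at zero. The $J^r$ products $\prod_ay_{a,n_a}(q^{(a)})$ are linearly independent on every ball, and their span contains each $e^{q^\top\theta_j}$.

These products and their derivatives depend continuously on $(\theta_j)$, including where frequencies coincide. By compactness, their Gram matrix in $L^2(\mathcal B_0)$ is uniformly positive definite, and their $C^s$ norms on any fixed ball are uniformly bounded. Hence the $C^s$ norms of $\alpha_h$ and $\beta_h$ are $\lesssim\eta$.

The bound for $f_G-f_{G_*}$ follows from (12). Finally, $\int\Xi\,d(G-G_*)$ is a fixed linear combination of derivatives of $\alpha_h$ and $\beta_h$ at $q=0$. ∎

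### B.2 Proof of Lemma A.2

Choose $\theta\in(0,1)$ such that $\Gamma'=(\Gamma-\theta I)/(1-\theta)$ is positive definite. Its diagonal blocks are $I_d$, so $\gamma:=\max_{g\ne h}\|\Gamma'_{gh}\|<1$. Let $(\xi_1,\dots,\xi_m)\sim\mathcal N(0,\Gamma')$.

**Step 1 – Quantization.** Let $\rho$ be large. Partition $\mathbb R^d$ into the outer cell $\{\|x\|>\rho\}$ and the pieces into which the cubes of the lattice $\rho^{-3}\mathbb Z^d$ cut the ball $\{\|x\|\le\rho\}$. Discard null cells. Let $w_i$ and $z_i$ be the mass and the centroid of cell $i$ under $\mathcal N(0,I_d)$.

The outer cell has centroid zero, so $\|z_i\|\le\rho$ for all $i$. Up to null sets, the partition is invariant under signed permutations of the coordinates. Hence
$$\sum_iw_iz_i=0,\qquad\sum_iw_iz_iz_i^\top=vI_d,$$
where $v\to1$ as $\rho\to\infty$. In particular, the $z_i$ affinely span $\mathbb R^d$.

Let $\iota_h$ be the index of the cell containing $\xi_h$, and define the errors
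$$\epsilon_{gh}(i)=\Gamma'_{gh}z_i-\mathbb E[z_{\iota_g}\mid\iota_h=i]=\mathbb E[\xi_g-z_{\iota_g}\mid\iota_h=i].$$
The event $\|\xi_g\|\le\rho$ contributes at most $\sqrt d\,\rho^{-3}$ in norm. The remainder is $\mathbb E[\xi_g\mathbf 1\{\|\xi_g\|>\rho\}\mid\iota_h=i]$.

If $i$ is the outer cell, the remainder vanishes by symmetry. Otherwise, write $\xi_g=\Gamma'_{gh}\xi_h+\omega$, with $\omega$ Gaussian and independent of $\xi_h$. The remainder then has norm at most
$$\mathbb E\big[(\rho+\|\omega\|)\,\mathbf 1\{\|\omega\|>(1-\gamma)\rho\}\big]=o(\rho^{-3}).$$
Thus $\max_i\|\epsilon_{gh}(i)\|=\mathcal O(\rho^{-3})$.

**Step 2 – Exact correction.** We have $\sum_iw_i\epsilon_{gh}(i)=0$, and
$$H_{gh}:=\sum_iw_i\,\epsilon_{gh}(i)z_i^\top=v\,\Gamma'_{gh}-\mathbb E[z_{\iota_g}z_{\iota_h}^\top]=H_{hg}^\top .$$
Since $\sum_iw_i\|z_i\|\le\sqrt d$, we also have $\|H_{gh}\|=\mathcal O(\rho^{-3})$. Define
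$$c_{hg}(i,j)=v^{-1}\big(z_j^\top\epsilon_{gh}(i)+z_i^\top\epsilon_{hg}(j)\big)-v^{-2}z_j^\top H_{gh}z_i .$$
Then $c_{hg}(i,j)=c_{gh}(j,i)$ and $\max_{i,j}|c_{hg}(i,j)|=\mathcal O(\rho^{-1})$. The identities above give
$$\sum_jw_jc_{hg}(i,j)=0,\qquad\sum_jw_jc_{hg}(i,j)\,z_j=\epsilon_{gh}(i). \tag{13}$$

Now set
$$\pi(t)=(1-\theta)\,\mathbb P(\iota=t)+\Big[\theta+(1-\theta)\sum_{h<g}c_{hg}(t_h,t_g)\Big]\prod_hw_{t_h}.$$
For large $\rho$ the bracket is positive, so $\pi>0$. By the first identity in (13), every one-dimensional marginal of $\pi$ is $w$, and $c_{hg}$ is the only correction that survives in the $(h,g)$ marginal. By the second identity,
$$\mathbb E_\pi[z_{t_g}\mid t_h=i]=(1-\theta)\big(\mathbb E[z_{\iota_g}\mid\iota_h=i]+\epsilon_{gh}(i)\big)=(1-\theta)\Gamma'_{gh}z_i=\Gamma_{gh}z_i .\qquad∎$$

## C Related Work

**Estimation of prompts and adapters.** The model and the claim that sharing improves estimation are due to Le et al. (2025), which is the closest work. Diep et al. (2025a) study prompts in zero-initialized attention. Diep et al. (2025b) treat low-rank adapters shared across heads, and Nguyen et al. (2026) treat multi-head gated attention. The last two obtain polynomial rates from conditions on a nonlinear activation. Our sharing is linear, and the obstruction comes from the low rank of the heads. We know of no earlier threshold in the number of heads or the prompt length for this problem.

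**Identifiability in attention and mixtures of experts.** Tran et al. (2026) characterize functional equivalence of attention weights. Nikolaou et al. (2025) prove injectivity for prompts over a finite vocabulary. Here the weights are known, and the competing prompts range over a continuum. Zhang & Zhang (2026) give a different obstruction for softmax-gated mixtures, obtained by replicating experts with shifted gate slopes. A twin leaves the keys of every head unchanged.

**Reconstruction from projections.** The recovery of a discrete measure from its projections goes back to Rényi (1952) and Heppes (1956). Tanguy et al. (2023) show that random projections almost surely determine a fixed discrete measure when their dimensions sum to more than $d$. When the sum equals $d$, they show that the solutions are the couplings on a grid. The keys of an attention layer are exactly at this critical value, and the grid in Lemma 3.1 is theirs. The values add $d$ further dimensions, but only through conditional means. This is why uniqueness here depends on the number of points and of projections, whereas in their theorem it does not.

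**Proof techniques.** Linear-programming certificates of uniqueness are classical in discrete tomography (Fishburn et al., 1991). Bounding a mixing measure through interpolating polynomials follows Wu & Yang (2020). Removing logarithmic factors through a comparison with moments is in the spirit of Doss et al. (2023). Dimension counts on incidence sets are standard in phase retrieval (Balan et al., 2006). Identities such as (3), without the sign condition, are analogous to the abelian relations of web geometry (Pereira & Pirio, 2015).
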